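\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{{\boldsymbol\ell}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\dvec}{\mathbf{d}_{\mathrm{vec}}}
\newcommand{\jmax}{{j_{\mathrm{max}}}}
\newcommand{\Hlim}{H_{\mathrm{lim}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[A short proof of the HermiteGF truncation estimate]{A short proof of the HermiteGF truncation estimate for isotropic and anisotropic Gaussians}
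\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Interpolation with nearly flat Gaussians calls for a change of basis, and the new basis is given by series that have to be cut off. For the HermiteGF basis, Kormann, Lasser \& Yurova bounded the cut-off error by an explicit constant times the tail of Mehler's series. We give a shorter, self-contained proof of their bound, with the same constant, in every dimension, and under the same invertibility assumptions that are needed to define the basis. The estimate comes from one application of the Cauchy--Schwarz inequality. The sum of Mehler's series comes from squaring the Hermite recurrence twice and subtracting. The proof contains no integrals.
\end{abstract}

\maketitle

\section{Introduction}

Gaussians are popular trial functions for scattered data in several variables. They often approximate best when they are almost flat, but they are then nearly linearly dependent. The RBF-QR methods of Fornberg \& Piret \cite{FP}, Fornberg, Larsson, \& Flyer \cite{FLF}, and Fasshauer \& McCourt \cite{FM} therefore pass to a better basis of the same space. Each new basis function is an infinite series, so one needs to know where the series may be cut.

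Kormann, Lasser, \& Yurova \cite{KLY} built such a basis from the generating function of the Hermite polynomials and covered anisotropic Gaussians as well. Their main theorem, the truncation estimate \cite[Theorem~4.1]{KLY}, bounds the cut-off error at every point by a computable quantity. It presupposes that a diagonal scaling matrix and a Vandermonde block are invertible, and that at least as many terms are kept as there are Gaussians. We prove it again under these assumptions, which are spelled out in Section~\ref{sec:basis}.

\subsection{The new approach to the truncation estimate}
The proof rests on two observations.

First, each component of the error is a scalar product indexed by pairs consisting of a center and a multi-index. One Cauchy--Schwarz inequality over these pairs produces all three factors of the bound at once. After grouping by degree, the only tail left to estimate is that of a scalar exponential series.

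Second, the bound involves only squares of Hermite polynomials. If the three-term recurrence is solved once for its highest term and once, an index earlier, for its lowest term, the squares of the two equations have the same mixed term. Their difference is a recurrence for the squares alone, and this identifies their generating function.

No other property of the Hermite polynomials is assumed, and no result of \cite{KLY} is used.

\subsection{Previous approaches}
The only earlier proof of the truncation estimate that we know of is the one in \cite{KLY}. It bounds the error by the Frobenius norm of an infinite matrix, writes that matrix as a Hadamard product, applies Cauchy--Schwarz to its entries, and sums them with a lemma derived from the multivariate Taylor theorem. The idea of separating the coefficients from the Hermite tail is theirs. They sum the Hermite series by proving Mehler's two-point formula \cite{Mehler} along the lines of Watson \cite{Watson}. This takes the Rodrigues formula, a Fourier representation, an interchange of a series with a $2d$-fold integral, and a bivariate Gaussian integral. Of these steps we retain only Cauchy--Schwarz. Grouping monomials by degree to reach a scalar exponential tail is a familiar device, used for example by Cotter, Keshet, \& Srebro \cite[\S3]{CKS}.

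Other proofs of Mehler's formula could be inserted into the argument of \cite{KLY}, but they bring their own apparatus: a Hilbert space of entire functions for Bargmann \cite{Bargmann}, the combinatorics of involutions for Foata \cite{Foata}, and umbral calculus for Gessel \cite[Theorem~4.6]{Gessel}. Closest to ours is the proof presented by Salvy \cite[\S6.1]{Salvy}, where computer algebra finds a five-term recurrence for the two-point summands and turns it into a differential equation. We use the same principle, but on the diagonal the elimination shrinks to one subtraction. Recurrences for squared Hermite polynomials have been studied before (see, e.g., He \& Yang \cite{HY}), and we claim no novelty for the identities themselves.

\subsection{Organization of the paper}
Section~\ref{sec:expansion} derives the expansion of the Gaussians and the sum of the squared HermiteGF functions. Section~\ref{sec:basis} defines the stable basis, Section~\ref{sec:cutoff} proves the truncation estimate, and Section~\ref{sec:conclusion} concludes. The remarks are not needed for the proof. Numbered references to \cite{KLY} follow its arXiv version.

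\section{HermiteGF expansion}\label{sec:expansion}

In this section, we obtain two generating functions from the Hermite recurrence. Both times, a first-order differential equation shows that the Taylor coefficients of an explicit function obey the required recurrence.

\subsection{Gaussians and HermiteGF functions}
We write $\N=\{0,1,2,\dots\}$, use the usual multi-index notation, and let $\|\cdot\|$ be the Euclidean norm. Fix invertible matrices $E,G\in\R^{d\times d}$, a parameter $t\in(0,1)$, a shift $\bx_0\in\R^d$, and centers $\bx_1,\dots,\bx_N\in\R^d$. The Gaussians are
\[
 \phi_i(\bx)=\exp\bigl(-\|E(\bx-\bx_i)\|^2\bigr),\qquad i=1,\dots,N.
\]
The Hermite polynomials are defined by $h_{-1}=0$, $h_0=1$, and
\begin{equation}\label{eq:rec}
 h_{n+1}(u)=2u\,h_n(u)-2n\,h_{n-1}(u),\qquad n\ge0.
\end{equation}
For $\bl\in\N^d$ put $h_\bl(\bu)=h_{\ell_1}(u_1)\cdots h_{\ell_d}(u_d)$. The \emph{HermiteGF functions} are
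\[
 H_\bl(\bx)=\frac{(t/2)^{|\bl|/2}}{\sqrt{\bl!}}\,h_\bl(G^T\bx)\,\e^{-\|E\bx\|^2}.
\]

\subsection{Expansion of anisotropic Gaussians}
The following expansion is \cite[Proposition~2.2]{KLY}. To each center we attach
\[
 \bD_i=\bx_i-\bx_0,\qquad \by_i=G^{-1}E^TE\bD_i,\qquad \bz_i=\sqrt{2/t}\;\by_i,\qquad
 c_i=\e^{\|\by_i\|^2-\|E\bD_i\|^2}.
\]

\begin{proposition}[HermiteGF expansion]\label{prop:exp}
For all $\bx\in\R^d$ and $i=1,\dots,N$,
\begin{equation}\label{eq:exp}
 \phi_i(\bx)=c_i\sum_{\bl\in\N^d}\frac{\bz_i^\bl}{\sqrt{\bl!}}\,H_\bl(\bx-\bx_0),
\end{equation}
and the series converges absolutely.
\end{proposition}

\begin{proof}
The entire function $g(a)=\e^{2ua-a^2}$ satisfies $g(0)=1$ and $g'=(2u-2a)g$. By Leibniz's rule, the numbers $g^{(n)}(0)$ obey \eqref{eq:rec}, so $g(a)=\sum_n h_n(u)a^n/n!$. Put $\bu=G^T(\bx-\bx_0)$. Multiplying $d$ of these absolutely convergent series shows that the right-hand side of \eqref{eq:exp} equals
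\[
 c_i\,\e^{-\|E(\bx-\bx_0)\|^2}\sum_{\bl}\frac{\by_i^\bl\,h_\bl(\bu)}{\bl!}
 =\exp\bigl(-\|E(\bx-\bx_0)\|^2+2\bu^T\by_i-\|E\bD_i\|^2\bigr).
\]
This is $\phi_i(\bx)$, because $\bu^T\by_i=(\bx-\bx_0)^TE^TE\bD_i$.
\end{proof}

\subsection{Mehler's formula on the diagonal}
Next we sum the squares of the HermiteGF functions. The result is formula (2.11) of \cite{KLY}.

\begin{lemma}[Sum of squares]\label{lem:mehler}
For all $\bx\in\R^d$,
\begin{equation}\label{eq:Hlim}
 \Hlim(\bx):=\sum_{\bl\in\N^d}H_\bl(\bx)^2
 =(1-t^2)^{-d/2}\exp\Bigl(-2\|E\bx\|^2+\frac{2t}{1+t}\|G^T\bx\|^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $u\in\R$, and let $p_n=h_n(u)/\sqrt{2^nn!}$ and $p_{-1}=p_{-2}=0$. For $n\ge1$, the recurrence \eqref{eq:rec} at the indices $n$ and $n-1$ reads
\begin{align*}
 \sqrt{n+1}\;p_{n+1}&=\sqrt2\,u\,p_n-\sqrt n\;p_{n-1},\\
 \sqrt{n-1}\;p_{n-2}&=\sqrt2\,u\,p_{n-1}-\sqrt n\;p_n.
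\end{align*}
Square both lines and subtract. The mixed terms cancel, leaving
\begin{equation}\label{eq:squares}
 (n+1)\,p_{n+1}^2-(n-1)\,p_{n-2}^2=(2u^2-n)\,(p_n^2-p_{n-1}^2).
\end{equation}
This also holds for $n=0$, where it says $p_1^2=2u^2$.

The function $F(t)=(1-t^2)^{-1/2}\exp\bigl(2u^2t/(1+t)\bigr)$ is holomorphic for $|t|<1$, so it equals its Taylor series $\sum_n f_nt^n$ there. Since $F'/F=t/(1-t^2)+2u^2/(1+t)^2$, we have
\[
 (1+t-t^2-t^3)\,F'=\bigl(t+t^2+2u^2(1-t)\bigr)F.
\]
With $f_{-1}=f_{-2}=0$, comparing the coefficients of $t^n$ gives
\[
 (n+1)f_{n+1}-(n-1)f_{n-2}=(2u^2-n)(f_n-f_{n-1}),\qquad n\ge0.
\]
This is \eqref{eq:squares}, and $f_0=1=p_0^2$. Hence $f_n=p_n^2$ for all $n$, that is, $\sum_np_n^2t^n=F(t)$. Multiplying these nonnegative series over the $d$ coordinates $u$ of $G^T\bx$, and then by $\e^{-2\|E\bx\|^2}$, gives \eqref{eq:Hlim}.
\end{proof}

\begin{remark}[The two-point formula]
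We do not need the off-diagonal formula \cite[Theorem~2.1]{KLY}, but the recurrence yields it too. Let $q_n=h_n(v)/\sqrt{2^nn!}$ and consider the formal series
\[
 S=\sum_{n\ge0} p_nq_nt^n,\quad U=\sum_{n\ge0}\sqrt{n+1}\,p_{n+1}q_nt^n,\quad V=\sum_{n\ge0}\sqrt{n+1}\,p_nq_{n+1}t^n.
\]
The recurrences for $p_n$ and $q_n$ give
\[
 U+tV=\sqrt2\,uS,\qquad V+tU=\sqrt2\,vS,\qquad S'=\sqrt2\,(u-tv)V+t(tS)'.
\]
Thus $S'/S=t/(1-t^2)+2(u-tv)(v-tu)/(1-t^2)^2$. As $S(0)=1$, the series $S$ is the Taylor series of
\[
 (1-t^2)^{-1/2}\exp\Bigl(\frac{2tuv-t^2(u^2+v^2)}{1-t^2}\Bigr)
\]
and converges absolutely for $|t|<1$. The $d$-dimensional formula is the product over the coordinates.
\end{remark}

\section{The stabilized basis}\label{sec:basis}

In this section, we recall the basis of \cite[\S3.4]{KLY}. List $\N^d$ by nondecreasing total degree, and let $\bk$ denote the $k$-th multi-index of the list. Let $\dvec\in\R^d$ hold the diagonal entries of $G^{-1}E^TE$, and let $\mathrm{Diag}$ be the diagonal matrix with these entries. Define an $N\times\infty$ Vandermonde matrix $W$ and an infinite diagonal matrix $D$ by
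\[
 \bv_i=\mathrm{Diag}^{-1}\by_i,\qquad W_{i\bl}=\bv_i^\bl,\qquad
 D_{\bl\bl}=\frac{\dvec^\bl\,(2/t)^{|\bl|/2}}{\sqrt{\bl!}},
\]
so that $(WD)_{i\bl}=\bz_i^\bl/\sqrt{\bl!}$. Their leading $N\times N$ blocks are $W_1$ and $D_1$. As in \cite{KLY}, the construction requires that $\mathrm{Diag}$ and $W_1$ be invertible. Then $D_1$ is invertible as well, and we set $P=D_1^{-1}W_1^{-1}$.

The stable basis $\Psi=(\psi_1,\dots,\psi_N)$ is given by $\psi_k=\sum_iP_{ki}\,\phi_i/c_i$. By Proposition~\ref{prop:exp},
\begin{equation}\label{eq:psi}
 \psi_k(\bx)=\sum_{i=1}^N\sum_{\bl\in\N^d}P_{ki}\,\frac{\bz_i^\bl}{\sqrt{\bl!}}\,H_\bl(\bx-\bx_0).
\end{equation}
Choose a cut-off degree $\jmax\in\N$ with $\binom{\jmax+d}{d}\ge N$. The truncated basis $\hat\Psi$ keeps the terms of \eqref{eq:psi} with $|\bl|\le\jmax$. The truncation error is
\[
 \delta\Psi=(\delta\psi_1,\dots,\delta\psi_N)=\Psi-\hat\Psi.
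\]

\section{Cut-off of the expansion}\label{sec:cutoff}

We can now state and prove \cite[Theorem~4.1]{KLY}.

\begin{theorem}[Truncation estimate]\label{thm:main}
Let $E$, $G$, $\mathrm{Diag}$, and $W_1$ be invertible, let $t\in(0,1)$, and let $\binom{\jmax+d}{d}\ge N$. Put $m=\jmax+1$, $\omega_k=\sum_{i=1}^N(W_1^{-1})_{ki}^2>0$, and
\[
 \mathrm{const}_\jmax=
 \left(\sum_{k=1}^N\frac{\omega_k\,\bk!\,(t/2)^{|\bk|-m}}{\dvec^{2\bk}\;m!}\right)
 \left(\sum_{i=1}^N\exp\Bigl(\frac2t\|\by_i\|^2\Bigr)\|\by_i\|^{2m}\right).
\]
Then, for all $\bx\in\R^d$,
\begin{equation}\label{eq:main}
 \|\delta\Psi(\bx)\|^2\le\mathrm{const}_\jmax
 \Biggl(\Hlim(\bx-\bx_0)-\sum_{|\bl|\le\jmax}H_\bl(\bx-\bx_0)^2\Biggr),
\end{equation}
where $\Hlim$ has the closed form \eqref{eq:Hlim}.
\end{theorem}

\begin{proof}
No row of $W_1^{-1}$ vanishes, so $\omega_k>0$. By Lemma~\ref{lem:mehler}, the bracket in \eqref{eq:main} equals $T=\sum_{|\bl|\ge m}H_\bl(\bx-\bx_0)^2$.

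By \eqref{eq:psi}, $\delta\psi_k(\bx)$ is the scalar product of the families $P_{ki}H_\bl(\bx-\bx_0)$ and $\bz_i^\bl/\sqrt{\bl!}$, indexed by the pairs $(i,\bl)$ with $1\le i\le N$ and $|\bl|\ge m$. Since $\sum_iP_{ki}^2=\omega_k/D_{\bk\bk}^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
 \delta\psi_k(\bx)^2\le\frac{\omega_k}{D_{\bk\bk}^2}\cdot T\cdot\sum_{i=1}^N\sum_{|\bl|\ge m}\frac{\bz_i^{2\bl}}{\bl!}.
\end{equation}
By the multinomial theorem and $(m+r)!\ge m!\,r!$,
\[
 \sum_{|\bl|\ge m}\frac{\bz_i^{2\bl}}{\bl!}
 =\sum_{r\ge0}\frac{\|\bz_i\|^{2(m+r)}}{(m+r)!}
 \le\frac{\|\bz_i\|^{2m}}{m!}\,\e^{\|\bz_i\|^2}.
\]
Insert $\|\bz_i\|^2=\frac2t\|\by_i\|^2$ and $D_{\bk\bk}^{-2}=\bk!\,(t/2)^{|\bk|}/\dvec^{2\bk}$, and sum \eqref{eq:CS} over $k$. This is \eqref{eq:main}.
\end{proof}

\begin{remark}[Evaluating the bound]\label{rem:eval}
The sum in \eqref{eq:main} has $\binom{\jmax+d}{d}$ terms, but they need not be computed one by one. With $\bu=G^T(\bx-\bx_0)$ and $A_n=\sum_{|\bl|=n}h_\bl(\bu)^2/(2^n\bl!)$, the sum equals $\e^{-2\|E(\bx-\bx_0)\|^2}\sum_{n\le\jmax}A_nt^n$. Put $\rho=2\|\bu\|^2$. By Lemma~\ref{lem:mehler}, the $A_n$ are the Taylor coefficients of $(1-t^2)^{-d/2}\e^{\rho t/(1+t)}$. Taking the logarithmic derivative as before gives
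\[
 (n+1)A_{n+1}=(\rho-n)A_n+(n+d-1-\rho)A_{n-1}+(n+d-2)A_{n-2}
\]
for $n\ge0$, with $A_0=1$ and $A_{-1}=A_{-2}=0$. Once $\|\bu\|$ and $\|E(\bx-\bx_0)\|$ are known, the sum therefore costs $O(\jmax+1)$ operations in any dimension.
\end{remark}

\section{Conclusion and Outlook}\label{sec:conclusion}

Under the assumptions of Section~\ref{sec:basis}, the truncation estimate of Kormann, Lasser, \& Yurova follows, with its original constant and its closed form, from the cancellation \eqref{eq:squares} and the inequality \eqref{eq:CS}. The latter also bounds each basis function separately. All our statements concern exact arithmetic. We have not examined how the recurrence of Remark~\ref{rem:eval} behaves under rounding, and this should be done before it is used to select the cut-off degree in practice.

\end{document}
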